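\documentclass[preprint]{elsarticle}

\biboptions{sort&compress}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hypertexnames=false,breaklinks=true,colorlinks=true]{hyperref}

\newcommand{\Binomial}{\mathsf{Binomial}}
\newcommand{\Poisson}{\mathsf{Poisson}}
\newcommand{\Multinomial}{\mathsf{Multinomial}}
\newcommand{\Hypergeometric}{\mathsf{Hypergeometric}}
\newcommand{\Uniform}{\mathsf{Uniform}}
\newcommand{\Ex}[1]{\mathbf{E}\left[\,#1\,\right]}
\newcommand{\Pro}[1]{\mathbf{Pr}\left[\,#1\,\right]}
\newcommand{\PC}{\textsc{Poisson-Counts}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}

\begin{document}

\begin{frontmatter}

\title{A simple non-recursive algorithm for generating bin cardinalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When $m$ balls are placed independently and uniformly into $n$ bins, the bin
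cardinalities record how many bins receive each possible load. Devroye and Los
showed that for $n \leq m \leq n\log n$ they can be generated exactly, on a RAM
with real arithmetic, in the optimal $O(\log n/\log(\frac{4n}{m}\log n))$ time
in expectation and with high probability. Their algorithm corrects the size of
a Poisson sample recursively, with separate routines for the rare cases.

Here, we give a simpler proof of this theorem, in the same model and for the
same range of $m$, by means of a different algorithm. It generates slightly too
few balls together with a thin layer of spare ones, and then selects the
missing balls from this layer in one sweep over a table. There is no recursion,
and no ball-by-ball simulation.
\end{abstract}

\begin{keyword}
Random variate generation \sep Balls-into-bins \sep Poissonization \sep
Rejection method \sep Expected time analysis
\end{keyword}

\end{frontmatter}

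\section{Introduction}

Let $m$ balls be placed independently and uniformly at random into $n$ bins,
and let $N_i$ be the load of bin $i$. The \textit{bin cardinalities} are
\[
  X_j = \big|\{ i : N_i = j \}\big|, \qquad 0 \leq j \leq K,
\]
where $K = \max_i N_i$ is the \textit{maximum occupancy}. The task is to
generate $(X_0,\ldots,X_K)$ with exactly the right distribution, in time
proportional to its typical length.

We work in the idealized RAM model of Devroye \& Los~\cite{DL24}. A memory cell
holds a real number. Arithmetic, comparisons, truncation and the elementary
functions have unit cost, and so does drawing an independent $\Uniform(0,1)$
variate. Logarithms are natural, and with high probability (w.h.p.) means with
probability tending to $1$ as $n\to\infty$. The main theorem of~\cite{DL24}
says that for $n\leq m\leq n\log n$ the task can be solved in $O(L)$ time in
expectation and w.h.p., where\footnote{The statement of~\cite[Theorem 1]{DL24}
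has $\frac{n}{4m}$ in place of $\frac{4n}{m}$, which makes the denominator
negative at $m=n\log n$. We use the expression from its proof
\cite[Theorem 4]{DL24}. It is the smaller of the two whenever both are
positive.}
\[
  L = \frac{\log n}{\log\big(\frac{4n}{m}\log n\big)}.
\]
For $m=n$, this is $O(\log n/\log\log n)$.

The problem is easy when the number of balls is Poisson, as the loads are then
independent. The difficulty is to end up with exactly $m$ balls. Devroye \& Los
aim slightly below $m$, generate the cardinalities of the missing balls
recursively, and merge the two vectors. The recursion has depth
$O(\log\log n)$ and ends in a na\"ive simulation. At every level, a surplus or
an unusually large deficit is repaired one ball at a time, and the cost of these
repairs is offset by exponential bounds on their probability.

In this note, we prove their theorem with a different algorithm, which generates
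the candidates for the missing balls \emph{before it knows how many are needed}.
We throw about $m-m^{2/3}$ \emph{fixed} balls and about $2m^{2/3}$ \emph{spare}
balls, and tabulate the bins by their numbers of balls of both kinds. We then
keep the fixed balls and a uniformly random set of spare balls that brings the
total to $m$. If there is no such set, we start again. W.h.p.\ every bin holds
$O(1)$ spare balls, so the table has $O(L)$ entries, and one hypergeometric
variate per entry suffices to make the selection.

This selection step takes the place of the merging procedure of~\cite{DL24}.
The recursion, its base case and both repair routines are no longer needed, and
Chebyshev's inequality is enough to control the number of balls. The proof also
gives the trade-off between running time and failure probability
in~\cite[Theorem 4]{DL24}, without any parameter to tune.

\paragraph{Organization} Section~\ref{sec:prelims} recalls the standard
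generators and discusses related work. Section~\ref{sec:main} contains the
algorithm (Algorithm~\ref{alg:main}) and the proof of the theorem
(Theorem~\ref{thm:main}). Section~\ref{sec:conclusions} closes with a summary
and an open problem.

\section{Preliminaries} \label{sec:prelims}

\paragraph{Binomial and hypergeometric distributions} We write
$\Hypergeometric(s;r;z)$ for the distribution of the number of marked items in
a uniformly random $r$-subset of $s$ items, $z$ of which are marked. This
distribution and the binomial one are log-concave, so both can be generated by
rejection with an acceptance probability bounded away from
zero~\cite{D86,D87}. The time $\tau$ for one variate then has an exponential
tail: there is a constant $c\geq 2$ such that, for all values of the parameters,
\begin{equation} \label{eq:generator}
  \Ex{e^{\tau/c}} \leq 2, \qquad \text{and hence} \qquad \Ex{\tau}\leq c.
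\end{equation}
The algorithm in~\cite{DL24} is built from the same two generators. For
completeness, the appendix checks that \eqref{eq:generator} holds even though
factorials are not unit-cost operations in the model.

We call a RAM operation or a call to one of these two generators a
\emph{step}. Given everything that precedes it, the time of any step satisfies
\eqref{eq:generator}.

\paragraph{Poisson distribution} The sum of $n$ independent $\Poisson(\mu)$
random variables is $\Poisson(n\mu)$. Given that the sum is $k$, the variables
are distributed as the loads of $k$ independent uniform balls in $n$
bins~\cite[Chapter 5]{MU17}.

Let $V_j$ be the number of times that the value $j$ occurs among $k$ independent
$\Poisson(\mu)$ variables, and let $p_j=e^{-\mu}\mu^j/j!$. Given
$V_0,\ldots,V_{j-1}$, the variables not yet counted are independent and
conditioned to be at least $j$, so
\[
  V_j \sim \Binomial\left(k-V_0-\cdots-V_{j-1},\;
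  \frac{p_j}{1-p_0-\cdots-p_{j-1}}\right).
\]
The routine $\PC(k,\mu)$ draws $V_0,V_1,\ldots$ in this way until they add up to
$k$ (cf.~\cite{D86,DL24}). Using running sums and $p_{j+1}=p_j\cdot\mu/(j+1)$,
it takes $O(M+1)$ steps, where $M$ is the largest of the $k$ variables. For
$k=0$, it returns the empty vector at once.

\paragraph{Related work} The closest work is that of Devroye \&
Los~\cite{DL24}. From it we take the Poissonization of the cardinalities with a
mean slightly below $m$, the observation that the correction puts only $O(1)$
balls into any bin, and the use of hypergeometric variates to update many bins
at once. Carayol \& Rotondo~\cite{CR26} treat all $m$ by a rejection method, in
a RAM model with some additional special functions. For $n\leq m\leq n\log n$,
their bound on the expected time is $O((\log n)^2)$.

Completing a Poisson sample to a multinomial one, with a restart when it is too
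large, goes back to Brown \& Bromberg~\cite{BB84}. Setting aside a short waiting
list from which a sample is filled up to its exact size is also a known device,
used by Meng~\cite{M13} for sampling without replacement. Bodini \&
Durand~\cite{BD26} generate the first passage of a random walk by overshooting
with Poisson batches and then going back by repeated hypergeometric splits. Our
contribution is to generate the fixed and the spare balls in one table, and to
cut this table down to $m$ balls in time linear in its size.

\section{Generating bin cardinalities using spare balls} \label{sec:main}

We now state and prove the theorem. We assume throughout that $n\geq 64$, as
the finitely many inputs with $n<64$ and $m\leq n\log n$ can be simulated
directly in constant time.

\begin{thm}[{cf.~\cite[Theorem 1]{DL24}}] \label{thm:main}
Let $n\geq 64$ and $n\leq m\leq n\log n$. The output of
Algorithm~\ref{alg:main} is distributed exactly as the bin cardinalities of a
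$\Multinomial(m;1/n,\ldots,1/n)$ vector. In the idealized RAM model, its running
time is
\[
  O\left(\frac{\log n}{\log\big(\frac{4n}{m}\log n\big)}\right)
\]
in expectation and with probability $1-o(1)$, uniformly in $m$.
\end{thm}

\begin{rmk}
As noted in~\cite{DL24}, this order cannot be improved, since the output has
$\Omega(L)$ entries w.h.p.\ (see~\cite{RS98} and~\cite[Lemma 14]{ACMR98}).
\end{rmk}

A bin has \emph{type} $(a,b)$ if it holds $a$ fixed balls and $b$ spare balls.
The \emph{table} of an allocation is the array $Z$ in which $Z_{a,b}$ is the
number of bins of type $(a,b)$. We call an iteration of the \textbf{repeat} loop
in Algorithm~\ref{alg:main} a \emph{trial}, and everything after this loop the
\emph{sweep}.

\begin{algorithm}[t]
\caption{\textsc{Bin-Cardinalities}$(n,m)$ \\
The variable $s$ counts the spare balls, and $r$ counts how many of them are
still to be kept.} \label{alg:main}
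\begin{algorithmic}
\State $d\gets m^{2/3}$
\Repeat
  \State $(V_0,\ldots,V_A)\gets\PC(n,(m-d)/n)$ \Comment{Fixed balls}
  \For{$a=0,\ldots,A$}
    \State $(Z_{a,0},Z_{a,1},\ldots)\gets\PC(V_a,2d/n)$ \Comment{Spare balls}
  \EndFor
  \State $B\gets\max\{b : Z_{a,b}>0 \text{ for some } a\}$
  \State $r\gets m-\sum_{a,b}a\cdot Z_{a,b}$; \quad
         $s\gets\sum_{a,b}b\cdot Z_{a,b}$
\Until{$0\leq r\leq s$}
\State Pad $Z$ with zeros to the range $0\leq a\leq A+B$, $0\leq b\leq B$.
\For{$b=B,B-1,\ldots,1$}
  \For{$a=0,\ldots,A+B-b$}
    \State $z\gets Z_{a,b}$; \quad $Z_{a,b}\gets 0$
    \State $H\gets\Hypergeometric(s;r;z)$
    \State $Z_{a+1,b-1}\gets Z_{a+1,b-1}+H$ \Comment{These bins keep a spare}
    \State $Z_{a,b-1}\gets Z_{a,b-1}+z-H$ \Comment{These bins drop a spare}
    \State $r\gets r-H$; \quad $s\gets s-z$
  \EndFor
\EndFor
\State \Return $(Z_{0,0},Z_{1,0},\ldots,Z_{A+B,0})$ without its trailing zeros
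\end{algorithmic}
\end{algorithm}

We need two short lemmas. The first one describes what the sweep does.

\begin{lem} \label{lem:sweep}
Let $Z$ be the table of any allocation with $s$ spare balls, in which every bin
holds at most $A$ fixed balls and at most $B$ spare balls, and let
$0\leq r\leq s$. Then the output of the sweep is distributed as the bin
cardinalities of the fixed balls together with a uniformly random $r$-subset of
the spare balls.
\end{lem}

\begin{proof}
Let $\mathcal{R}$ be the random subset. We reveal it in portions, one for each
iteration $(a,b)$ of the sweep. In this iteration, take the lowest-numbered
spare ball from each of the $z$ bins whose current type is $(a,b)$, and reveal
which of these balls belong to $\mathcal{R}$. Those that do become fixed, and
the others are removed.

A uniform subset of a given size, conditioned on its intersection with a given
set, is uniform among the subsets of the remaining size outside that set. So, by
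induction, given everything revealed before an iteration, the rest of
$\mathcal{R}$ is a uniform $r$-subset of the $s$ remaining spare balls, where
$r$ and $s$ now denote the current sizes. Hence the number $H$ of balls that
become fixed in the iteration is conditionally $\Hypergeometric(s;r;z)$.
Whichever balls these are, $H$ bins change their type to $(a+1,b-1)$, the other
$z-H$ change it to $(a,b-1)$, and $r$ and $s$ decrease by $H$ and $z$. Thus
$(Z,r,s)$ evolves with the same law as in the algorithm.

No bin ever gains a ball, so every type $(a,b)$ that occurs has $a\leq A+B-b$.
Therefore, by downward induction on $b$, every bin has fewer than $b$ spare
balls once the pass for $b$ is complete. At the end, the bins contain just the
original fixed balls and those in $\mathcal{R}$, and $Z_{a,0}$ counts the bins
with load $a$.
\end{proof}

The second lemma is a standard estimate, which will bound both dimensions of the
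table.

\begin{lem} \label{lem:max}
Let $M$ be the maximum of $n$ $\Poisson(\mu)$ random variables, and let
$\theta>1$ satisfy $\mu\theta\leq 4\log n$. Then, for any $x\geq 0$,
\[
  \Pro{M\geq x\cdot\frac{\log n}{\log\theta}} \leq n^{5-x}.
\]
\end{lem}

\begin{proof}
For $Y\sim\Poisson(\mu)$, we have $\Ex{\theta^Y}=e^{\mu(\theta-1)}\leq n^4$, and
so $\Ex{\theta^M}\leq n^5$. Now apply Markov's inequality to the event
$\{\theta^M\geq n^x\}$.
\end{proof}

We prove Theorem~\ref{thm:main} in the following form, with an explicit tail
bound.

\begin{thm} \label{thm:tail}
There is a constant $C$ such that, for all $n\geq 64$ and $n\leq m\leq n\log n$,
Algorithm~\ref{alg:main} generates the bin cardinalities of $m$ balls in $n$
bins exactly, and its running time $T$ in the idealized RAM model satisfies
$\Ex{T}\leq CL$ and
\[
  \Pro{T>C\cdot(L+t)} \leq e^{-t}+76\cdot n^{-2}
  \qquad\text{for all } t\geq 0.
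\]
\end{thm}

Note that $L\geq\log n/\log(4\log n)$, which is at least $1$ and tends to
infinity. Hence Theorem~\ref{thm:main} follows by taking $t=L$.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
A trial produces the table of an allocation in which every bin has
$\Poisson((m-d)/n)$ fixed balls and $\Poisson(2d/n)$ spare balls, all $2n$
numbers being independent. Let $F$ and $S$ be the total numbers of fixed and
spare balls. The trial is accepted if and only if $F\leq m\leq F+S$. As $F$ is
$\Poisson(m-d)$ and $F+S$ is $\Poisson(m+d)$, Chebyshev's inequality bounds the
probability of rejection by
\begin{equation} \label{eq:reject}
  \frac{m-d}{d^2}+\frac{m+d}{d^2} = 2m^{-1/3} \leq 2n^{-1/3} \leq \frac12 .
\end{equation}
In particular, the algorithm halts almost surely.

\medskip

\textbf{Correctness:} Acceptance depends only on $(F,S)$. So, given these totals
for the accepted trial, its table is that of $F$ fixed and $S$ spare balls
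placed independently and uniformly. By Lemma~\ref{lem:sweep}, the output is
distributed as the cardinalities of the $F$ fixed balls together with $m-F$
spare balls that are chosen independently of all positions. Whatever the values
of $F$ and $S$, these are $m$ independent uniform balls.

\medskip

\textbf{Size of the table:} For a trial, let $W=(A+B+1)(B+1)$ be the size of its
padded table. The trial takes $O(W)$ steps, and so does the sweep if it follows.
We apply Lemma~\ref{lem:max} to $A$ with $\theta=\frac{4n}{m}\log n\geq 4$, using
that $\mu\leq m/n$. We also apply it to $B$ with $\theta=n^{1/3}$, using that
$\mu\theta=2(m/n)^{2/3}\leq 4\log n$. This gives
\[
  \Pro{A\geq xL}\leq n^{5-x} \qquad\text{and}\qquad \Pro{B\geq 3x}\leq n^{5-x}.
\]
If $x\geq 1$ and neither event occurs, then $W\leq 5xL\cdot 4x$. Hence
\begin{equation} \label{eq:size}
  \Pro{W>20x^2L}\leq 2n^{5-x} \qquad\text{for all } x\geq 1,
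\end{equation}
and consequently
\[
  \Ex{W}\leq 20L\cdot\Big(25+\sum_{x=5}^{\infty}2(x+1)^2\,n^{5-x}\Big)=O(L).
\]

\textbf{Number of steps:} Consider an infinite sequence of independent trials
with table sizes $W_1,W_2,\ldots$, and let $J$ be the index of the first accepted
one. The algorithm takes $Q=O(W_1+\cdots+W_J)$ steps. The event $\{J\geq j\}$ is
independent of $W_j$, and by \eqref{eq:reject} its probability is at most
$2^{1-j}$. Therefore,
\[
  \Ex{W_1+\cdots+W_J}=\sum_{j=1}^{\infty}\Pro{J\geq j}\cdot\Ex{W}\leq 2\cdot\Ex{W},
\]
and so $\Ex{Q}=O(L)$. Further, $\Pro{J>6}\leq 64n^{-2}$ by \eqref{eq:reject}.
By \eqref{eq:size} with $x=7$, the probability that one of $W_1,\ldots,W_6$
exceeds $980L$ is at most $12n^{-2}$. Thus there is an integer $k=O(L)$ with
$\Pro{Q>k}\leq 76n^{-2}$.

\medskip

\textbf{Running time:} Let $\tau_i$ be the time of the $i$-th step, with
$\tau_i=0$ for $i>Q$. Whether $Q\geq i$ is determined by the earlier steps.
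Conditioning on these and using \eqref{eq:generator}, we obtain
\[
  \Ex{T}\leq c\cdot\Ex{Q}=O(L) \qquad\text{and}\qquad
  \Ex{e^{(\tau_1+\cdots+\tau_k)/c}}\leq 2^k.
\]
Finally, by Markov's inequality,
\[
  \Pro{T>c\cdot(k+t)} \leq 2^k e^{-k-t}+\Pro{Q>k} \leq e^{-t}+76n^{-2}. \qedhere
\]
\end{proof}

\begin{rmk}
For $10L\leq K^*\leq 8(\log n)^5$, the refined statement
in~\cite[Theorem 4]{DL24} gives time $O(K^*)$ with failure probability at most
$\varepsilon=e^{-\frac14(K^*)^{1/5}}$. This follows from
Theorem~\ref{thm:tail} with $t=K^*$. Indeed, $e^{-K^*}\leq\varepsilon/2$ since
$K^*\geq 10$, and $76n^{-2}\leq\frac12 n^{-1/2}\leq\varepsilon/2$ since
$n\geq 64$ and $(K^*)^{1/5}\leq 2\log n$.
\end{rmk}

\section{Conclusions} \label{sec:conclusions}

We have shown that for $n\leq m\leq n\log n$, a Poisson table with a layer of
spare balls, followed by one sweep, generates the bin cardinalities in optimal
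time in the idealized RAM model. The correctness of the algorithm does not
depend on the upper bound on $m$, which was used only to bound the size of the
table.

For $m>n\log n$, Devroye \& Los~\cite{DL24} ask for time
$O(\sqrt{(m/n)\log n})$, and Carayol \& Rotondo~\cite{CR26} attain this in
expectation up to a factor of $\log n$. It would be interesting to know whether
spare balls can help to remove this factor for all $m$. The obstacle is that at
least of the order of $\sqrt m$ spare balls are needed, so that for very large
$m$ the table no longer has a bounded number of columns.

\section*{Appendix: The two standard generators}

We verify \eqref{eq:generator} with a variant of the rejection method
in~\cite{D87}. Nothing here is specific to balls and bins. We use two published
results.
\begin{itemize}
  \item (Devroye~\cite{D87}) A log-concave distribution $(p_j)$ on the integers
  with a mode at $\nu$ satisfies $p_{\nu+j}\leq p_\nu\cdot e^{1-p_\nu|j|}$ for
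  all $j$.
  \item (Spouge~\cite{S94}) For $h\geq 1$, the factorial $k!$ can be computed
  with relative error at most $e^{-h}$ by $O(h)$ arithmetic operations and
  evaluations of elementary functions, uniformly in $k$.
\end{itemize}
For $\Binomial(k,p)$ with $0<p<1$ we can take $\nu=\lfloor(k+1)p\rfloor$, and
for $\Hypergeometric(s;r;z)$ we can take $\nu=\lfloor(r+1)(z+1)/(s+2)\rfloor$.
In both cases, each non-zero $p_j$ is a product of a bounded number of powers,
factorials and reciprocals of factorials. So we can compute some
$\rho\in[p_\nu/2,\,p_\nu]$ in constant time.

In each iteration, draw independent uniforms $U,U_1,U_2$ and let
\[
  G=\lfloor-\log(U_1)/\rho\rfloor-\lfloor-\log(U_2)/\rho\rfloor ,
  \qquad R=e^{\rho|G|-1}\cdot p_{\nu+G}/p_\nu .
\]
Return $\nu+G$ if $U\leq R$, and otherwise repeat. We have
$\Pro{G=j}=\tanh(\rho/2)\cdot e^{-\rho|j|}$, and $R\leq 1$ by Devroye's
inequality. So an iteration returns $\nu+j$ with probability
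$p_{\nu+j}\cdot\tanh(\rho/2)/(e p_\nu)$. Hence the output has the right
distribution, and the acceptance probability is at least
$\tanh(\rho/2)/(2e\rho)\geq 1/12$, using that $\rho\leq 1$.

To decide whether $U\leq R$, we enclose $R$ in an interval of length $e^{-h}$ in
$O(h)$ time, for $h=1,2,4,\ldots$, until $U$ lies outside the interval. As $U$
is independent of $G$, we go beyond a given $h$ with probability at most
$e^{-h}$. Thus the time $\sigma$ of one iteration satisfies
$\Ex{e^{\sigma/c'}}\leq 2$ for an absolute constant $c'$. The iterations are
independent, so for every integer $\ell\geq 1$ their total time exceeds $c'\ell$
with probability at most $(11/12)^\ell+(2/e)^\ell$. This gives
\eqref{eq:generator} for a sufficiently large constant $c$.

\end{document}
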